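# On the Trade-off Between 1-Norm and 2-Norm Latents in Inception Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inception probabilistic circuits (PCs) combine monotone and squared circuits through two kinds of latent variable. The 1-norm latents have $N_1$ states and are summed outside a square; the 2-norm latents have $N_2$ states and are summed inside it. We show that giving up a single 2-norm state can cost exponentially many 1-norm states, even for approximation. For every $r\ge2$ we construct a distribution computed with $(N_1,N_2)=(1,r)$ on which circuits with $N_2<r$, over any vtree, barely improve on the log-likelihood of the uniform distribution unless $N_1=2^{\Omega(r\log r)}$. The bound is tight. For polynomially small $\varepsilon$ and every $1\le N_2<r$, the worst-case cost of coming within $\varepsilon$ nats per variable is $N_1=(1/\varepsilon)^{\Theta(r)}$. Two consequences follow. At equal $N_2$, complex parameters can be exponentially more efficient than real ones. There is also a streaming problem that is solvable with $k$ qubits and $O(k)$ bits, but needs $\Omega(k2^k)$ bits with $k-1$ qubits.

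## 1 Introduction

A tractable probabilistic model must guarantee non-negative outputs, and the way it does so limits what it can represent compactly. Monotone circuits use non-negative weights. Squared circuits allow arbitrary weights and square the output (Loconte et al. 2024). With real weights, each class can be exponentially smaller than the other (Wang and Van den Broeck 2025; Loconte, Mengel, and Vergari 2025).

Wang and Van den Broeck (2025) placed both classes in one family, *Inception PCs*, indexed by two widths $(N_1,N_2)$. Monotone circuits have $N_2=1$ and squared circuits have $N_1=1$. They asked how the two widths trade off, and how complex parameters compare with real ones, and they studied both questions experimentally.

Existing separations compare whole classes, and say little about neighbouring members of this family. One might expect the trade-off to be gradual, with each 2-norm state worth a moderate factor in $N_1$. Across a single partition of the variables, dropping one state is indeed this cheap.

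In this work, we show that in a deep circuit the trade-off has a threshold instead. If the target needs $r$ two-norm states, then having $r-1$ of them can be essentially no better than having one.

Our contributions are as follows:

- We prove an exponential separation between every two consecutive values of $N_2$. It holds for all vtrees, in KL divergence and in total variation. We match it with an upper bound, up to the constant in the exponent (Section 3).
- We isolate the only property of Inception PCs that the proof uses, a rank bound conditional on one latent. The lower bound therefore also applies to sums of squares, their products with monotone circuits, and locally purified states (Section 4 and Appendix A).
- We derive an exponential advantage of complex over real parameters at equal $N_2$, and a tight hierarchy theorem for streaming with both quantum and classical memory (Section 5).

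Complete proofs are in Appendix B.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $\odot$ for the entrywise product, and $\mathrm{unif}$ for the uniform distribution. $\mathrm{KL}$ is measured in nats, and $\mathrm{TV}$ is total variation distance. All variables have finite domains.

We use the tensorized architecture of Wang and Van den Broeck (2025), with the sums over 2-norm latents written as matrix products.

**Definition 1 (Inception PC).** An Inception PC of widths $(N_1,N_2)$ is built on a rooted tree, its *vtree*. The leaves are the variables and the internal nodes are *regions*. Each region $R$ has a 1-norm latent $u_R\in[N_1]$. Given an assignment $x$ and latent values $u$, region $R$ computes
$$P_R=\bigodot_{R'\text{ child of }R}S_{R'}\in\mathbb C^{N_2},\qquad S_{R'}=\begin{cases}\Theta^{R'}_{u_R,u_{R'}}P_{R'}&\text{if }R'\text{ is a region,}\\ f^{R'}_{u_R}(x_{R'})&\text{if }R'\text{ is a variable.}\end{cases}$$
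Here the $\Theta$ are $N_2\times N_2$ matrices and the $f$ are vector-valued input functions. With output vectors $\theta_k\in\mathbb C^{N_2}$, the circuit represents
$$q(x)\propto\sum_u|\psi(x,u)|^2,\qquad \psi(x,u)=\theta_{u_{\rm root}}^{\top}P_{\rm root}.$$

Widths $(N,1)$ give a *monotone* PC of width $N$, and widths $(1,r)$ give a *squared* PC of width $r$. A circuit is *real* if all its parameters and input functions are real.

## 3 Expressive Efficiency at Fixed 2-Norm Width

The starting point is the known separation between the two ends of the family.

**Theorem 1 (Loconte et al. 2024).** *Some functions of $n$ Boolean variables are squares of polynomial-size structured-decomposable circuits, while every monotone structured-decomposable circuit computing them has size $2^{\Omega(n)}$.*

Our main result is that an exponential gap occurs at every step in between, and that it survives approximation.

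**Theorem 2 (2-Norm Hierarchy).** *There are absolute constants $C,c>0$ with the following property. Let $r\ge2$, $0<\varepsilon\le r^{-C}$ and $n\ge1/\varepsilon$. There is a distribution $p$ on $\{0,1\}^n$, computed by a squared PC of width $r$, such that every Inception PC $q$, on any vtree, with*
$$N_2<r\qquad\text{and}\qquad N_1\le(1/\varepsilon)^{cr}$$
*satisfies*
$$\mathrm{KL}(p\|q)\ge(1-\varepsilon^c)\,\mathrm{KL}(p\|\mathrm{unif})>\varepsilon n\qquad\text{and}\qquad \mathrm{TV}(p,q)\ge1-e^{-\varepsilon n}.$$

*Proof (Sketch).* The variables select the factors of a long product $\Gamma$ of $r\times r$ unitaries, and $p$ favours large $|\Gamma_{11}|$. Suppose $q$ does too. We reveal the variables and some 1-norm latents one window at a time, and follow the conditional expectation of a traceless Hermitian matrix conjugated by $\Gamma$. (i) This is a bounded martingale, so in some window it hardly moves. (ii) Since $N_2^2<r^2$, the product of the unitaries in that window must then carry a known matrix close to a known hyperplane. (iii) The projective unitary group has no small representations of high frequency, and this forces the product to be too smoothly distributed for (ii) unless $N_1$ is exponential. ∎

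For example, take $\varepsilon=n^{-0.01}$ and let $r$ be a small power of $n$. A polynomial-size squared PC then computes $p$ exactly. With one 2-norm state fewer, a circuit either has size $2^{n^{\Omega(1)}}$ or loses more than $n^{0.99}$ nats.

A net argument gives the matching upper bound, and it uses no 2-norm latents at all.

**Theorem 3 (Monotone Approximation).** *Let $p$ be computed by an Inception PC of widths $(N_1,r)$ on $n$ variables, and let $0<\varepsilon<1$. There is a monotone PC $q$ of width at most $N_1(12r/\varepsilon)^{4r}$ with $p(x)\le e^{\varepsilon n}q(x)$ for all $x$.*

Let $N^*(r,k,\varepsilon)$ be the least $N$ such that every squared PC $p$ of width $r$, on any number $n$ of variables, has an approximation $q$ of widths $(N,k)$ with $\mathrm{KL}(p\|q)\le\varepsilon n$. Taking $C\ge5$, the two theorems give the following.

**Corollary 1 (The Trade-off).** *Let $\varepsilon\le r^{-C}$. Then $N^*(r,k,\varepsilon)=1$ for $k\ge r$, and*
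$$(1/\varepsilon)^{cr}<N^*(r,k,\varepsilon)\le(1/\varepsilon)^{8r}\qquad\text{for every }1\le k<r.$$

Lower bounds for structured circuits usually examine one partition of the variables (Martens and Medabalimi 2014; de Colnet and Mengel 2021). That method cannot give Theorem 2. Across a partition in its own vtree, the amplitude of a width-$r$ squared PC is $\langle a(x),b(y)\rangle$, where we may assume $\sum_y b(y)b(y)^*=I$. Every $a(x)$ is within $\gamma\|a(x)\|$ of one of $O(\gamma^{-2})$ fixed hyperplanes, whose normals lie in a fixed two-dimensional subspace. A 1-norm latent can name this hyperplane. So across that partition, dimension $r-1$ and $O(\gamma^{-2})$ latent states already give error $O(\gamma)$.

## 4 1-Norm Latents as Conditional Rank Bounds

### 4.1 Decompositions

**Definition 2.** An *$(N,D)$-decomposition* of a function $q\ge0$ consists of:

- a rooted tree with at most two children per node, in which each variable labels one leaf (unlabelled leaves are allowed);
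- a latent $u_\nu\in[N]$ for each internal node $\nu$;
- a function $Q(x,u)\ge0$ with $q(x)=\sum_uQ(x,u)$.

The two *sides* of $\nu$ are the variables and latents strictly below $\nu$, and all the others except $u_\nu$. We require that, for every $\nu$ and every fixed value of $u_\nu$, the function $Q$ has rank at most $D$ as a matrix indexed by the two sides.

Rescaling $q$, fixing variables and summing out variables all preserve such a decomposition.

**Proposition 1.** *An Inception PC of widths $(N_1,N_2)$ has an $(N_1,N_2^2)$-decomposition. If it is real, it has an $(N_1,N_2(N_2+1)/2)$-decomposition.*

*Proof.* Take $Q\propto|\psi|^2$. Replace each region with more than two children by a binary subtree. The new nodes carry copies of the region's latent, enforced by equality indicators along the new edges. Once $u_\nu$ is fixed, these indicators factor across the sides of $\nu$, and $\psi=\sum_{i\le N_2}a_ib_i$, with $a_i$ and $b_i$ depending on opposite sides. Thus $|\psi|^2=\sum_{i,j}(a_i\bar a_j)(b_i\bar b_j)$. In the real case the terms $(i,j)$ and $(j,i)$ coincide. ∎

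We prove Theorem 2 for **every** distribution $q$ that has an $(N,D)$-decomposition with $N\le(1/\varepsilon)^{cr}$ and $D<r^2$.

### 4.2 The Separating Distribution

Let $m\ge\max(m_0,r^{400})$ be an integer, where $m_0$ is a large absolute constant. Set
$$\kappa=m^{-1/100},\qquad s=m^{26},\qquad T=m^{109},\qquad \delta_0=m^{-200}.$$
These exponents are not optimized. Note that $r\le\kappa^{-1/4}$.

Let $J=\mathrm{diag}(-1,1,\dots,1)$ be an $r\times r$ reflection. For unitaries $g_1,\dots,g_m$ and $y\in\{0,1\}^m$, put
$$M(y)=J^{y_m}g_m\cdots J^{y_1}g_1.\tag{1}$$
Fix the $g_j$ so that, for uniform $y$, the law of $M(y)$ modulo phase is within Wasserstein distance $\delta_0$ of Haar measure. Lemma 1 shows that this is possible.

A *block* has $n_0=T(m+1)\le m^{111}$ bits $x=(y^{(1)},b_1,\dots,y^{(T)},b_T)$. Define
$$\Gamma(x)=J^{b_T}M(y^{(T)})\cdots J^{b_1}M(y^{(1)}),\qquad h(x)=r\,|\Gamma(x)_{11}|^2,\qquad p_0(x)\propto h(x).$$
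The distribution $p$ consists of $L=\lfloor n/n_0\rfloor$ independent copies of $p_0$, followed by uniform bits.

This is a squared PC of width $r$ on a linear vtree. A bit $z$ has input function $((-1)^z,1,\dots,1)$, so the entrywise product applies $J^z$. The sum layers apply the fixed unitaries, and rank-one sum layers join the blocks.

The main technical result says that narrower models cannot favour large $h$, except on a small set.

**Theorem 4 (Decorrelation).** *Let $N\le m^{r/20}$ and $D<r^2$. For every distribution $q$ on one block with an $(N,D)$-decomposition, there is a set $\mathcal B$ such that*
$$\mathrm{unif}(\mathcal B)\le2\kappa^3\qquad\text{and}\qquad \mathbb E_q\big[(h-1)\mathbf 1_{\mathcal B^c}\big]\le r\kappa.$$

## 5 Complex Parameters and Hybrid Memory

By Proposition 1, a real circuit has only about half the conditional rank of a complex one.

**Corollary 2 (Complex versus Real).** *For real Inception PCs, Theorem 2 holds whenever $N_2(N_2+1)/2<r^2$. This includes $N_2=r$ and every $N_2\le\sqrt2\,r-1$.*

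Some such restriction is needed. Identifying $\mathbb C^r$ with $\mathbb R^{2r}$ gives a real circuit of widths $(2,2r)$ for $p$.

The two kinds of latent also correspond to classical and quantum memory. A *hybrid streaming algorithm* reads its input once, in a fixed order. It keeps a classical state and a quantum register. At each step it applies an arbitrary quantum instrument, chosen according to the time, the current bit and the classical state. The outcome is the next classical state.

**Corollary 3 (One Dimension Fewer).** *For every $r\ge2$ there is a distribution $p$ on $r^{O(1)}$ bits with the following property. Consider the task of accepting $p$ with probability at least $2/3$ and $\mathrm{unif}$ with probability at most $1/3$. With a register of dimension $r$, it can be solved with $O(\log r)$ classical bits. With a register of any dimension $1\le k<r$, $\Theta(r\log r)$ classical bits are necessary and sufficient.*

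## 6 Related Work

Separations between monotone circuits, squared circuits and their generalizations are due to Loconte et al. (2024), Wang and Van den Broeck (2025), and Loconte, Mengel, and Vergari (2025). Gonçalves and Zuidberg Dos Mártires (2026) extend them to positive unital circuits, and Glasser et al. (2019) give related results for tensor networks. These results concern exact representation and compare whole classes. Theorem 2 concerns approximation, and separates consecutive widths.

The closest quantitative work is on positive semidefinite (PSD) factorizations with small blocks, which is the single-partition version of our question. Fawzi and Parrilo (2013) prove exponential bounds for constant block size. Averkov (2019) shows that the PSD cone has no exact finite lift by smaller blocks. Song and Parrilo (2021) show that a general lift approximating the $r\times r$ PSD cone needs $\exp(\Omega(\min\{\sqrt r,r/k\}))$ blocks of size $k$. That bound is constant when $k$ is proportional to $r$.

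In quantum information, Kuperberg (2003) characterizes when one hybrid memory can store the states of another. Lin, Wei, and Yao (2020) show that, for exact two-party sampling, losing one qubit can have unbounded classical cost. Their bound on the number of classical states is logarithmic in the size of the probability matrix. Corollary 3 allows constant error and gives the optimal exponential number of states, at the price of using many sequential steps.

Our proof borrows several standard ideas. The convolution bound in Lemma 5 is the quasirandomness argument of Gowers (2008), applied here only to high frequencies. Gowers and Viola (2015) used quasirandom groups to prove communication lower bounds for group products. The choice of window is an energy-increment argument, and Lemma 4 uses the inequality of Carbery and Wright (2001). Theorem 3 adapts the usual simulation of quantum states by nets (see, e.g., Aubrun and Szarek 2017).

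## 7 Conclusion

Inception PCs form a strict hierarchy in their 2-norm width. Falling below the width $r$ that a target needs can cost $(1/\varepsilon)^{\Theta(r)}$ one-norm states, whether one 2-norm state is removed or all but one. At a fixed 2-norm width, restricting to real parameters can cost as much.

These are worst-case results, and our constants are far from the practical range. It remains to find the exact constant in the exponent, and to locate the threshold for real parameters between roughly $\sqrt2\,r$ and $2r$. We also do not settle the question of Wang and Van den Broeck (2025) on separating Inception PCs from $\mu$SOCS, where both widths may grow polynomially.

## A Relationship with Other Models

The following facts, all on a common binary vtree, are immediate from Definition 2.

- A non-negative function of rank at most $D$ across every node has a $(1,D)$-decomposition. With $D=k^2$, this covers the square of any structured circuit with at most $k$ sum nodes per scope. It also covers locally purified states of bond dimension $k$, whatever their purification dimension.
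- A sum of $N$ such functions has an $(N,D)$-decomposition, in which every latent equals the index of the summand.
- A monotone structured circuit with at most $N$ sum nodes per scope has an $(N,1)$-decomposition. The latent records which sum node the induced subcircuit uses.
- The product of functions with $(N,D)$- and $(N',D')$-decompositions has an $(NN',DD')$-decomposition.

A $\mu$SOCS circuit (Loconte, Mengel, and Vergari 2025) multiplies a monotone circuit of width $N'$ by a sum of $N''$ squares. If the squares have width below $r$ and $N'N''\le(1/\varepsilon)^{cr}$, the conclusion of Theorem 2 applies to it.

## B Proofs

Let $\mathbb G=\mathrm{PU}(r)$ be the group of unitaries modulo phase, with its Haar probability measure. The metric $d(g,g')=\min_{|\omega|=1}\|g-\omega g'\|_{\rm op}$ is bi-invariant and has diameter at most 2. For a random $V\in\mathbb G$, let $\operatorname{dist}(V)$ be the least expected distance in a coupling of $V$ with a Haar element. Multiplying $V$ by an independent element does not increase it.

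Let $\mathcal H$ be the real space of traceless Hermitian matrices, with $\langle a,b\rangle=\operatorname{tr}(ab)$. It has dimension $r^2-1$. The action $g\cdot a=gag^*$ is isometric, and $\|g\cdot a-g'\cdot a\|\le2d(g,g')\|a\|$. With $v=e_1e_1^*-I/r$, we have $\|v\|\le1$ and
$$h-1=r\langle v,\Gamma\cdot v\rangle.\tag{2}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Numerical inequalities use that $m_0$ is large.

### B.1 Auxiliary Lemmas

**Lemma 1 (Mixing).** *Let $g_1,\dots,g_m$ in (1) be independent Haar elements. Then $\mathbb E_g\operatorname{dist}(M)\le\delta_0$, where $\operatorname{dist}(M)$ refers to uniform $y$ and fixed $g$.*

*Proof.* Call the conjugates of $J$ reflections. Every element of $\mathbb G$ is conjugate to a diagonal matrix of determinant 1. This is a product of $r-1$ matrices that act as $\mathrm{diag}(e^{it},e^{-it})$ on two coordinates, and
$$\begin{pmatrix}e^{it}&0\\0&e^{-it}\end{pmatrix}=\begin{pmatrix}0&e^{it}\\e^{-it}&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
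So every element is a product of $2(r-1)$ reflections. After conjugation by a Haar element, each factor is a uniformly random reflection $J'$.

Let $L_g$ denote left translation on $L^2(\mathbb G)$, and let $f$ have mean zero. For Haar $g$, telescoping and Minkowski's inequality give
$$2\|f\|^2=\mathbb E\|f-L_gf\|^2\le(2r)^2\,\mathbb E\|f-L_{J'}f\|^2.$$
By the parallelogram law,
$$\mathbb E_g\big\|\tfrac12(L_g+L_{Jg})f\big\|^2=\|f\|^2-\tfrac14\mathbb E\|f-L_{J'}f\|^2\le\Big(1-\frac1{8r^2}\Big)\|f\|^2.$$

Let $z$ be uniform in the ball of radius $\delta_0/2$ around the identity. By the volumetric bound for nets, this ball has measure at least $(\delta_0/6)^{2r^2}$. Applying the last display $m$ times, the density of $M(y)z$ has expected $L^2$ distance at most $(6/\delta_0)^{r^2}e^{-m/(16r^2)}\le\delta_0/2$ from the constant 1. This distance bounds $\operatorname{dist}(M(y)z)$, since the diameter is at most 2. Removing $z$ costs another $\delta_0/2$. ∎

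For sets of integers, $I<I'$ means $\max I<\min I'$. Given sets of leaves $I_1,\dots,I_{2s}$, call an internal node *clean* if each $I_j$ lies entirely on one of its sides. A node *separates* two collections if they lie on opposite sides of it. *Window* $i$ is $I_{2i-1}\cup I_{2i}$.

**Lemma 2 (Windows).** *Suppose a rooted tree with at most two children per node has $T\ge(49m^2s^2)^2$ of its leaves labelled $1,\dots,T$. Then there are sets $I_1<\dots<I_{2s}$ of $m$ labels each, and clean nodes $\nu_1,\dots,\nu_s$, such that for every $i$:*

*(a) $\nu_i$ separates window $i$ from all later windows;*

*(b) some clean node separates $I_{2i-1}$ from $I_{2i}$;*

*(c) some clean node $\lambda$ separates window $i$ from all earlier windows and from all $\nu_j\ne\lambda$ with $j<i$.*

*Proof.* By the Erdős–Szekeres theorem, some $49m^2s^2$ labels appear in monotone order from left to right. Mirror the tree if necessary, so that they increase. Keep only these leaves and their ancestors, and suppress nodes with one child.

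*Case 1: some root-to-leaf path has at least $4ms$ internal nodes.* At least $2ms$ of these have their off-path child on the same side, left or right. Choose one leaf under each of $2ms$ such children. The chosen labels are monotone along the path. Group them, in increasing order, into $I_1,\dots,I_{2s}$.

For each $j<2s$, a clean node $\mu_j$ of the path separates $I_1\cup\dots\cup I_j$ from the other sets. These nodes occur in order along the path. Put $\nu_i=\mu_{2i}$ for $i<s$, and let $\nu_s$ be the root. Then (a) holds, and $\mu_{2i-1}$ gives (b). For (c), take $\lambda=\nu_{i-1}$, or the root if $i=1$.

*Case 2: there is no such path.* Call a node heavy if it has at least $6m$ leaves. Suppose there are fewer than $s$ minimal heavy nodes. Then there are at most $4ms^2$ heavy nodes. Each leaf belongs to the subtree of a non-heavy child of a heavy node, so there are at most $48m^2s^2$ leaves, a contradiction.

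Let $\nu_1,\dots,\nu_s$ be minimal heavy nodes, from left to right. Their subtrees are disjoint. Starting from $\nu_i$, descend to the larger child until fewer than $4m$ leaves remain. The node reached has at least $2m$ leaves. At least $m$ other leaves of $\nu_i$ lie all to its left or all to its right. Choose $m$ leaves from each of these two groups to form window $i$. This gives (a), (b), and (c) with $\lambda=\nu_i$. ∎

**Lemma 3 (Low-Rank Laws).** *If a joint distribution $P(a,b)$ has rank at most $\ell$, then*
$$P(a,b)=P(a)P(b)\sum_{k}\sigma_k\phi_k(a)\chi_k(b)$$
*with at most $\ell$ terms, where $0\le\sigma_k\le1$ and $\mathbb E\phi_k^2=\mathbb E\chi_k^2=1$. Moreover, $\mathbb E_P[P(a\mid b)/P(a)]\le\ell$.*

*Proof.* By Cauchy–Schwarz, the matrix $P(a,b)/\sqrt{P(a)P(b)}$ has operator norm at most 1. Its singular value decomposition gives the first claim. The expectation in the second claim equals $\sum_k\sigma_k^2$. ∎

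### B.2 Anti-Concentration on the Unitary Group

**Lemma 4.** *Let $a,w\in\mathcal H$ be unit vectors, $t\in\mathbb R$ and $\eta>0$. For a uniform unit vector $\varphi\in\mathbb C^r$ and a uniform angle $\theta$,*
$$\Pr\big[\,|\langle e^{i\theta\varphi\varphi^*}\!\cdot a,w\rangle-t|\le\eta\,\big]=O(r^{1/2}\eta^{1/6}).$$

*Proof.* For fixed $\varphi$, the inner product is a constant plus $2\operatorname{Re}(e^{i\theta}\zeta(\varphi))$, where
$$\zeta(\varphi)=\varphi^*aw\varphi-(\varphi^*a\varphi)(\varphi^*w\varphi).$$
The probability over $\theta$ is therefore $O(\sqrt{\eta/|\zeta(\varphi)|})$. We show that $\zeta$ is rarely small.

First, $\sup|\zeta|\ge2^{-11}/r$. Take unit eigenvectors for the largest and smallest eigenvalues of $a$ and of $w$. A random unit vector in the span of these four has squared overlap below $1/16$ with any one of them with probability at most $3/16$. So some unit vector $y$ has squared overlap at least $1/16$ with all four. The extreme eigenvalues of $a$ differ by at least $r^{-1/2}$. In an eigenbasis of $a$, with eigenvalues $a_j$,
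$$\|(I-yy^*)ay\|^2=\sum_{j<k}|y_j|^2|y_k|^2(a_j-a_k)^2\ge\frac1{256r}.$$
The same holds for $w$. Normalize the vectors $(I-yy^*)ay$ and $(I-yy^*)wy$, and change the phase of one so that their inner product is non-negative. Their bisector $x$ is a unit vector orthogonal to $y$, with $|x^*ay|\,|x^*wy|\ge1/(512r)$. The coefficient of $e^{2i\vartheta}$ in $\zeta((x+e^{i\vartheta}y)/\sqrt2)$ is $-(x^*ay)(x^*wy)/4$. This proves the claim.

Next, $\zeta$ lies in the space of functions $\varphi\mapsto(\varphi\otimes\varphi)^*A(\varphi\otimes\varphi)$, which is unitarily invariant and has dimension at most $r^4$. For an orthonormal basis $f_j$ of such a space, $\sum_j|f_j|^2$ is constant and equals the dimension. Hence $\sup|\zeta|\le r^2\|\zeta\|_2$, and $\|\zeta\|_2\ge2^{-11}r^{-3}$.

The Carbery–Wright inequality states that a nonzero real polynomial $F$ of degree at most 4 in independent Gaussians satisfies $\Pr[|F|\le\sigma\|F\|_2]=O(\sigma^{1/4})$. Write $\varphi=\gamma/\|\gamma\|$ for a standard complex Gaussian vector $\gamma$. The real and imaginary parts of $\|\gamma\|^4\zeta(\varphi)$ are polynomials of degree at most 4. Since $\|\gamma\|$ is independent of $\varphi$ and $\mathbb E\|\gamma\|^8\ge r^4$, one of them, $F$, has $\|F\|_2=\Omega(1/r)$. Since $\Pr[\|\gamma\|^2\le2r]\ge1/2$,
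$$\Pr[|\zeta|\le\sigma]\le2\Pr[|F|\le4r^2\sigma]=O((r^3\sigma)^{1/4}).$$
The probability in the lemma is thus $O((r^3\sigma)^{1/4}+\sqrt{\eta/\sigma})$. Take $\sigma=\eta^{2/3}/r$. ∎

**Lemma 5 (Products Avoid Hyperplanes).** *Suppose a measure on pairs $(g,g')\in\mathbb G^2$ has mass at most 1 and density $\sum_kA_k(g)B_k(g')$, where $\sum_k\|A_k\|_2\|B_k\|_2\le\Lambda$. Put $\tau=\Lambda(2r/m)^{(r-1)/2}$. For $a,w,t,\eta$ as in Lemma 4, the event $|\langle(g'g)\cdot a,w\rangle-t|\le\eta$ has mass at most*
$$\tau+O\big((1+\tau)\,m\,r^{1/2}\eta^{1/6}\big).$$

*Proof.* The product $g'g$ has density $F=\sum_kB_k*A_k$. The irreducible representations of $\mathbb G$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_r$ with sum zero. Call one *high* if $\lambda_1-\lambda_r>m$, and split $F=F_{\rm low}+F_{\rm high}$ accordingly.

*The high part.* Weyl's formula gives the dimension as $\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$, and every factor is at least 1. In a high representation, at least $r-1$ pairs have $\lambda_i-\lambda_j>m/2$: the pair $(1,r)$, and one of $(1,j)$ and $(j,r)$ for each $1<j<r$. So the dimension $d_\pi$ is at least $d_*=(m/2r)^{r-1}$. By Plancherel's theorem,
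$$\|(B*A)_{\rm high}\|_2^2\le\sum_{\pi\text{ high}}d_\pi\|\hat B(\pi)\|_{\rm HS}^2\|\hat A(\pi)\|_{\rm HS}^2\le\frac{\|A\|_2^2\|B\|_2^2}{d_*}.$$
Thus $\|F_{\rm high}\|_1\le\tau$, and so $\|F_{\rm low}\|_1\le1+\tau$.

*The low part.* The weights of a low representation have all coordinates in $[-m,m]$. So for every $\varphi$ and $z\in\mathbb G$, the function $\theta\mapsto F_{\rm low}(e^{i\theta\varphi\varphi^*}z)$ is a trigonometric polynomial of degree at most $m$. Its maximum modulus is at most $2m+1$ times its mean modulus.

Let $E=\{z:|\langle z\cdot a,w\rangle-t|\le\eta\}$. Averaging over these circles gives, for each $\varphi$,
$$\int_E|F_{\rm low}|\le(2m+1)\int|F_{\rm low}(z)|\,\Pr_\theta\big[e^{i\theta\varphi\varphi^*}z\in E\big]\,dz.$$
Now average over $\varphi$, and apply Lemma 4 to the unit vector $z\cdot a$. ∎

### B.3 Proof of Theorem 4

**Step 1: Restricting to the windows.** Apply Lemma 2 to the leaves $b_1,\dots,b_T$ in the tree of $q$. Let $z_j\in\{0,1\}^m$ be the bits indexed by $I_j$, and let $\xi$ be all other bits. Cut the product $\Gamma$ after the last bit of each of $I_1,\dots,I_{2s-1}$. This gives $\Gamma=V_{2s}\cdots V_1$, where $V_j$ depends only on $z_j$ and $\xi$.

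Call $\xi$ *regular* if $\operatorname{dist}(V_j)\le m^{-14}$ for every $j$, with $z_j$ uniform. For uniform $\xi$, couple the matrices $M(y^{(t)})$ with independent Haar elements, each at expected distance at most $\delta_0$. After this replacement, $V_j$ has the form (1) up to a left factor not depending on $z_j$. Its fixed matrices are independent and Haar, because each $b_t$ is preceded by its own $M(y^{(t)})$. Lemma 1 gives $\mathbb E_\xi\operatorname{dist}(V_j)\le(T+1)\delta_0$. So the irregular $\xi$ have uniform measure at most $2s(T+1)\delta_0m^{14}\le\kappa^3$. Put them into $\mathcal B$.

Now fix a regular $\xi$ with $q(\xi)>0$, and condition $q$ on it. By (2), it suffices to find a set $\mathcal B$ of values of $(z_1,\dots,z_{2s})$ with
$$\mathrm{unif}(\mathcal B)\le\kappa^3\qquad\text{and}\qquad\mathbb E_q[\langle v,\Gamma\cdot v\rangle\mathbf 1_{\mathcal B^c}]\le\kappa.\tag{3}$$

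**Step 2: Removing peaks.** Let $S_j=\{z:2^mq(z_j=z)>\kappa^{-6}\}$, which has uniform measure at most $\kappa^6$. Start with $\mathcal B=\emptyset$. While some $j$ has $q(\{z_j\in S_j\}\setminus\mathcal B)>\kappa^3$, add $\{z_j\in S_j\}$ to $\mathcal B$. There are at most $\kappa^{-3}$ rounds, so $\mathrm{unif}(\mathcal B)\le\kappa^3$.

Suppose the second part of (3) fails. Then $q(\mathcal B^c)>\kappa$. Let $P$ be the joint law of bits and latents given by $Q$, conditioned on $\xi$ and $\mathcal B^c$. From now on, probabilities and expectations refer to $P$. We have
$$\mathbb E\langle v,\Gamma\cdot v\rangle>\kappa,\qquad P(z_j\in S_j)\le\kappa^2,\qquad 2^mP(z_j=z)\le\kappa^{-7}\ \text{ for }z\notin S_j.\tag{4}$$

Write $\alpha_i=z_{2i-1}$, $\beta_i=z_{2i}$ and $c_i=u_{\nu_i}$. Let $\omega_i$ consist of $c_i$ and all $(\alpha_j,\beta_j,c_j)$ with $j<i$. We claim:

- **(R1)** Given $\omega_i$, the joint law of $(\alpha_i,\beta_i)$ and the later windows has rank at most $D$.
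- **(R2)** Given $\omega_i$, the joint law of $\alpha_i$ and $\beta_i$ has rank at most $ND$.
- **(R3)** The joint law of $\omega_i$ and $(\alpha_i,\beta_i)$ has rank at most $N^2D$.

Indeed, $\mathbf 1_{\mathcal B^c}$ is a product of functions of the individual $z_j$, so it factors across any clean node. Once the latent at that node is fixed, $P$ has rank at most $D$ across it. Fixing or summing out other bits and latents preserves this bound. Lemma 2(a) now gives (R1), since $\omega_i$ fixes $c_i$. Lemma 2(b) gives (R2), after summing over one latent. Lemma 2(c) gives (R3), after splitting according to the values of $c_i$ and $u_\lambda$.

**Step 3: A window in which little is learned.** Define the martingale
$$X_i=\mathbb E\big[\Gamma^{-1}\cdot v\mid(\alpha_j,\beta_j,c_j)_{j\le i}\big]\in\mathcal H,\qquad 0\le i\le s.$$
Its norm is at most 1 and its increments are orthogonal. So for some $i$,
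$$\mathbb E\|X_i-X_{i-1}\|\le s^{-1/2}=m^{-13}.$$
Fix this $i$, and drop it from $\alpha_i,\beta_i,\omega_i$. Write $\Gamma=\Gamma_>V'V\Gamma_<$, where $V=V_{2i-1}(\alpha)$ and $V'=V_{2i}(\beta)$. Put
$$a=\Gamma_<\cdot X_{i-1},\qquad\rho=(V'V\Gamma_<)\cdot X_i=\mathbb E[\Gamma_>^{-1}\cdot v\mid\omega,\alpha,\beta].$$
Then $a$ is a function of $\omega$, and $\|\rho-(V'V)\cdot a\|=\|X_i-X_{i-1}\|$. By (4), $\mathbb E\|a\|\ge\|X_0\|>\kappa$. Since $\|a\|\le1$,
$$P(\|a\|\ge\kappa/2)\ge\kappa/2.\tag{5}$$

Fix $\omega$. By (R1), as $(\alpha,\beta)$ varies, the conditional law of the later windows stays in an affine space of dimension at most $D-1$. The matrix $\rho$ is a fixed linear function of that law. Since $D-1<r^2-1=\dim\mathcal H$, all values of $\rho$ lie in one affine hyperplane. So there are a unit vector $w\in\mathcal H$ and a number $t$, depending only on $\omega$, with $\langle\rho,w\rangle=t$. Therefore
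$$\mathbb E\,|\langle(V'V)\cdot a,w\rangle-t|\le m^{-13}.\tag{6}$$

**Step 4: The contradiction.** Let $K=N^2D\kappa^{-9}$. Call $\alpha$ *good* for $\omega$ if $\alpha\notin S_{2i-1}$ and $2^mP(\alpha\mid\omega)\le K$. Define good $\beta$ in the same way, and let $\mathcal G$ be the event that both are good. By (R3), Lemma 3 and Markov's inequality, the ratio $P(\alpha\mid\omega)/P(\alpha)$ exceeds $N^2D\kappa^{-2}$ with probability at most $\kappa^2$. The same holds for $\beta$. Together with (4), this gives
$$P(\mathcal G^c)\le4\kappa^2.\tag{7}$$

Since $\xi$ is regular, there is a randomized map $\alpha\mapsto\tilde V$ such that, for uniform $\alpha$, the element $\tilde V$ is Haar and has expected distance at most $m^{-14}$ from $V$. Choose such a map $\beta\mapsto\tilde V'$ too. Apply both, with fresh independent randomness, to $(\alpha,\beta)$ drawn from $P$. By (4), $\mathbb E[\mathbf 1_{\mathcal G}\,d(V,\tilde V)]\le\kappa^{-7}m^{-14}$, and likewise for $V'$.

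Let $Y=|\langle(\tilde V'\tilde V)\cdot a,w\rangle-t|$. By (6), $\mathbb E[\mathbf 1_{\mathcal G}Y]\le m^{-13}+4\kappa^{-7}m^{-14}\le2m^{-13}$. Hence
$$P(\mathcal G,\ Y>m^{-12})\le2/m.\tag{8}$$

Now fix $\omega$ with $\|a\|\ge\kappa/2$. By (R2) and Lemma 3,
$$4^mP(\alpha,\beta\mid\omega)\mathbf 1_{\mathcal G}=\sum_k\sigma_kA_k(\alpha)B_k(\beta),$$
with at most $ND$ terms. Here $A_k(\alpha)=2^mP(\alpha\mid\omega)\phi_k(\alpha)\mathbf 1[\alpha\text{ good}]$, and $B_k$ is defined similarly. Each has mean square at most $K$ under the uniform distribution.

Let $\tilde A_k$ be the conditional expectation of $A_k(\alpha)$ given $\tilde V$, for uniform $\alpha$, and define $\tilde B_k$ likewise. Given $\omega$, the law of $(\tilde V,\tilde V')$ restricted to $\mathcal G$ has Haar density $\sum_k\sigma_k\tilde A_k\tilde B_k$. By Jensen's inequality, $\|\tilde A_k\|_2,\|\tilde B_k\|_2\le\sqrt K$. So Lemma 5 applies with $\Lambda=NDK=N^3D^2\kappa^{-9}$.

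We have $N^3\le m^{0.15r}$ and $D^2\kappa^{-9}\le m^{0.1}\le m^{0.05r}$. Also $(2r/m)^{(r-1)/2}\le m^{-0.24r}$. Hence $\tau\le m^{-0.04r}\le\kappa^2$. Using the unit vector $a/\|a\|$, the level $t/\|a\|$ and $\eta=2m^{-12}/\kappa$, we obtain
$$P(\mathcal G,\ Y\le m^{-12}\mid\omega)\le\kappa^2+O(m^{-1}r^{1/2}\kappa^{-1/6})\le2\kappa^2.\tag{9}$$

Combining (5), (7), (8) and (9) gives $\kappa/2\le6\kappa^2+2/m$, which is false for $m\ge m_0$. So (3) holds. ∎

### B.4 Proof of Theorem 2

Take $m=\lfloor\varepsilon^{-1/112}\rfloor$. For large $C$ we have $m\ge\max(m_0,r^{400})$. The number of blocks satisfies $L\ge n/(2m^{111})\ge150\,\varepsilon n$. Let $q$ have an $(N,D)$-decomposition with $N\le m^{r/20}$ and $D<r^2$.

**One block.** Let $q_0$ be a distribution on one block with such a decomposition. Take $\mathcal B$ from Theorem 4, and put $f=2^{n_0}q_0$. Unmarked expectations are now uniform.

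We have $\operatorname{dist}(\Gamma)\le\delta_0$. As a function of $\Gamma$, $h$ is $2r$-Lipschitz and has Haar mean 1. So $Z=\mathbb Eh$ satisfies $|Z-1|\le2r\delta_0$. Theorem 4 gives $\mathbb E[hf\mathbf 1_{\mathcal B^c}]\le1+r\kappa$.

Use $\ln f\le f-1$ outside $\mathcal B$, and $\ln f\le\sqrt f$ on $\mathcal B$. Since $h\le r$, Cauchy–Schwarz gives
$$\mathbb E[h\ln f]\le(1+r\kappa)-(Z-2r\kappa^3)+r\sqrt{2\kappa^3}.$$
Therefore
$$\mathbb E_{p_0}\ln f\le3r\kappa.\tag{10}$$

Next, note that
$$\frac{2h}{1+h}=\frac{1+h}2-\frac{(1-h)^2}{2(1+h)}.$$
For Haar $\Gamma$, we have $\Pr[h\le1/2]=1-(1-\frac1{2r})^{r-1}\ge1/5$, and on this event the subtracted term is at least $1/12$. Hence $\mathbb E\frac{2h}{1+h}\le1-\frac1{60}+4r\delta_0$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{hf}\le\Big(\mathbb E\Big[f\,\frac{1+h}2\,\mathbf 1_{\mathcal B^c}\Big]\Big)^{1/2}\Big(\mathbb E\frac{2h}{1+h}\Big)^{1/2}+\sqrt{2r\kappa^3}.$$
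The first expectation on the right is at most $1+r\kappa$. So
$$\sum_x\sqrt{p_0(x)q_0(x)}=Z^{-1/2}\,\mathbb E\sqrt{hf}\le e^{-1/150}.\tag{11}$$

**All blocks.** Under $q$, the law of a block given the earlier blocks is obtained by fixing variables, summing out variables and rescaling. It therefore satisfies (10) and (11). For the final uniform bits, the corresponding bounds are 0 and 1. Applying these one block at a time gives
$$\sum_x\sqrt{p(x)q(x)}\le e^{-L/150},\qquad \mathrm{KL}(p\|\mathrm{unif})-\mathrm{KL}(p\|q)\le3r\kappa L.$$

The first inequality implies $\mathrm{TV}(p,q)\ge1-e^{-L/150}\ge1-e^{-\varepsilon n}$. It also applies to $q=\mathrm{unif}$, so Jensen's inequality gives $\mathrm{KL}(p\|\mathrm{unif})\ge L/75\ge2\varepsilon n$. The second inequality now yields
$$\mathrm{KL}(p\|q)\ge(1-225r\kappa)\,\mathrm{KL}(p\|\mathrm{unif})\ge(1-\kappa^{1/2})\,\mathrm{KL}(p\|\mathrm{unif}).$$
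Choose $c$ small enough that $\kappa^{1/2}\le\varepsilon^c$ and $(1/\varepsilon)^{cr}\le m^{r/20}$. Then enlarge $C$ so that $\varepsilon^c<1/2$. Proposition 1 gives Theorem 2 and Corollary 2. ∎

### B.5 Proof of Theorem 3

For a region $R$ and $k\in[N_1]$, let $E_k(x)$ be the sum of $P_RP_R^*$ over the latents below $R$, with $u_R=k$. Make the products binary, and merge each sum layer into the preceding operation. We obtain a binary tree with $2n-1$ nodes, each computing an $N_1$-tuple of PSD matrices. An internal node computes
$$E_k=\sum_{k'}\Phi_{kk'}(E'_{k'},E''_{k'}).$$
The maps $\Phi_{kk'}$ are bilinear. By the Schur product theorem they send PSD pairs to PSD matrices, so they are monotone on PSD arguments. The value $p(x)$ is a positive linear functional of the tuple at the root.

**Rounding.** Let $\gamma=\varepsilon/(4r)$. Fix a node and an index $k$, let $S=\sum_xE_k(x)$, and work on the range of $S$. Take a $\gamma$-net $\{\varphi_j\}$ of the unit sphere, of size at most $H=(3/\gamma)^{2r}$. Put
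$$F_j=S^{1/2}(\varphi_j\varphi_j^*+\gamma I)S^{1/2}.$$
Given a PSD matrix $E$ on this range, replace each eigenvector of $S^{-1/2}ES^{-1/2}$ by a nearest net point. This produces a non-negative combination $\operatorname{rd}(E)$ of the $F_j$ with
$$E\preceq\operatorname{rd}(E)\preceq E+2\gamma\operatorname{tr}(S^{-1}E)\,S.\tag{12}$$

**The monotone circuit.** We define $\tilde E_k(x)=\sum_ja_{k,j}(x)F_{k,j}$, with $a_{k,j}\ge0$, from the leaves upward. At a leaf, round $E_k(x)$. At an internal node, set
$$\tilde E_k=\sum_{k',j',j''}a'_{k',j'}\,a''_{k',j''}\operatorname{rd}\big(\Phi_{kk'}(F'_{k',j'},F''_{k',j''})\big).$$
Each matrix rounded here is at most $4S$, so it is supported on the range of $S$. These matrices do not depend on $x$. The coefficients $a_{k,j}$ are therefore computed by a monotone circuit with latent $(k',j',j'')$. Its width is at most $N_1H^2=N_1(12r/\varepsilon)^{4r}$.

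By (12) and induction, a node whose subtree has $\ell$ nodes satisfies
$$\tilde E_k(x)\succeq E_k(x),\qquad\sum_x\tilde E_k(x)\preceq(1+2\gamma r)^\ell S.$$
Applying the root functional gives a monotone circuit $\tilde q\ge p$ with total mass at most $(1+2\gamma r)^{2n}\le e^{\varepsilon n}$. Normalizing it gives $q$. ∎

### B.6 Proof of Corollary 3

Let $p$ consist of $L=C_1r$ blocks with $m=r^{C_2}$. Here $C_1$ and then $C_2$ are chosen as large absolute integers.

**Upper bounds.** In each block, prepare $e_1$, apply the factors of $\Gamma$, and test for $e_1$. A Haar unitary has $\mathbb Eh=1$ and $\mathbb Eh^2=2r/(r+1)$. Up to an error $O(r\delta_0)$, the test therefore succeeds with probability $1/r$ under $\mathrm{unif}$, and $2/(r+1)\ge4/(3r)$ under $p_0$. By Chebyshev's inequality, counting successes solves the task with error at most $1/10$. The counter takes $O(\log r)$ bits. Without a quantum register, store the $r$ amplitudes to a sufficiently fine precision $r^{-O(1)}$, using $O(r\log r)$ bits.

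**Lower bound.** Consider an algorithm with $N\le m^{r/20}$ classical states and a register of dimension $k<r$. Let $Q(x,u)$ be the probability that, on input $x$, it passes through the classical states $u$ and accepts. With the state at one time fixed, $Q$ is the trace of a product of two $k\times k$ matrices. One depends on the past and the other on the future. So the acceptance probability has an $(N,k^2)$-decomposition.

Fix all blocks but one, and let $f\in[0,1]$ be the resulting acceptance probability. If $f\ne0$, apply Theorem 4 to its normalization. This gives $\mathbb E_{\rm unif}[f(h-1)]\le r\kappa+2r\kappa^3$, and hence
$$\mathbb E_{p_0}f-\mathbb E_{\rm unif}f\le2r\kappa.$$
Changing the blocks from $\mathrm{unif}$ to $p_0$ one at a time thus increases the acceptance probability by at most $2r\kappa L\le2C_1\kappa^{1/2}<1/3$. A successful algorithm must have $N>m^{r/20}$, that is, $\Omega(r\log r)$ classical bits. ∎
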